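# Horizon-free memory bounds for interval reachability in bounded-parameter Markov decision processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Bounded-parameter Markov Decision Process (BMDP), a policy reaches a set of desirable states with an interval of probabilities. Either end of the interval can be maximized by a stationary policy, but doing well at both ends requires memory. This note asks whether that memory must grow with the time for which the system runs, a time that has no a priori bound under an undiscounted criterion. We show that it need not. Every BMDP with $n$ states has a single controller with $O(n\varepsilon^{-2}\eta^{-4})$ memory states which, suitably initialized, matches any policy up to a loss of $\eta$ at the lower end and $\varepsilon$ at the upper end. The bound does not depend on the transition probabilities. If transition probabilities may be correlated, no such bound exists, even for eight states. We also show that $\Omega(1/\eta)$ memory states can be necessary, and we give an algorithm for computing the controller.

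*Keywords:* Reachability analysis; Interval uncertainty; Markov decision processes; Finite-memory policies

## 1. Introduction

Reachability analysis of a system with uncertain transition probabilities assigns two numbers to a control policy: the worst-case and the best-case probability of reaching a destination. Bounded-parameter Markov Decision Processes (BMDPs), due to Givan, Leach and Dean [1], report these numbers as an interval. Wu and Koutsoukos [2] carried the model from discounted rewards to reachability. Both papers consider stationary policies and rank intervals lexicographically. The optimistic order gives priority to the upper end, and the pessimistic order to the lower end.

When both ends matter, stationary policies are not enough. An agent that has seen favorable transitions can afford a risk that would otherwise spoil its worst-case guarantee, and so it has a reason to remember them. The natural record is the success probability that it still has to guarantee. Storing this number on a finite grid causes a rounding error at every step. A discount factor limits the number of errors that count. In the setting of [2] nothing limits it, since even a very small model can run for an arbitrarily long expected time.

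This note asks whether the memory needed to approximate all achievable intervals can be bounded in terms of the number of states and the accuracy alone. The model is reviewed in Section 2, and the controller is constructed in Section 3. Section 4 answers the question affirmatively, with a polynomial bound. It also gives two limits on the result. The bound fails for general polytopes of transition probabilities, and it fails if the lower end must be exactly optimal, as the pessimistic order demands. Section 5 treats the computation of the controller.

Compromises between the worst case and other scenarios have been examined before. Pareto optimal stationary policies for the worst, best and average discounted reward are computed in [3], and the best case is used in [4] to break ties among robust stationary policies. Weighted sums of the two ends (the Hurwicz criterion) are optimized on explicit decision trees in [5]. The closest question is that of Xu and Mannor [6], who trade nominal against worst-case performance. They solve the case of uncertain rewards, and show that uncertain transitions can make the optimal policy non-Markovian. Our upper bound covers the reachability form of this trade-off as well.

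Related results concern stochastic games with several objectives. Pareto sets of stopping games can be approximated by value iteration, at a cost that depends on how quickly the game stops [7]. For two objectives they have finitely many extreme points [8]. Without the stopping assumption they can still be approximated, although [9] gives no rate. To our knowledge, no earlier result bounds the memory for our problem independently of the transition probabilities.

Several ingredients of the proofs are borrowed. Promised values as a state variable come from contract theory [10]. Averaging translates of a discrete value function is Krylov's method for finite-difference schemes [11]. Lemma 1 is comonotonic additivity [12], obtained from the order-maximizing distributions of [1]. The lower bounds combine the idea of risking only what an opponent has given away [13] with the limits of finite-memory hypothesis testing [14]. The new step is the removal of the accumulated rounding error in Lemmas 5–7.

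## 2. Bounded-parameter Markov decision processes

A BMDP consists of a set $\mathcal Q$ of $n$ states, a finite set $\mathcal A$ of actions, and intervals $[\underline F_{p,q}(\alpha),\overline F_{p,q}(\alpha)]\subseteq[0,1]$. We fix a destination set $\mathcal T\subseteq\mathcal Q$. The polytope

$$P(p,\alpha)=\Big\{f\in\mathbb R^{\mathcal Q}:\ \sum_q f_q=1,\ \ \underline F_{p,q}(\alpha)\le f_q\le\overline F_{p,q}(\alpha)\Big\}$$

is required to be nonempty. For $\xi\in\mathbb R^{\mathcal Q}$ we write

$$E_f[\xi]=\sum_q f_q\xi_q,\qquad \underline E_{p,\alpha}[\xi]=\min_{f\in P(p,\alpha)}E_f[\xi].$$

Inside $E_f$, the letter $q$ always denotes the summation variable. We omit the subscripts of $\underline E$ when they are clear.

A *controller* has a countable memory set $K$, an action rule $\pi:\mathcal Q\times K\to\mathcal A$, and an update rule $\nu$. In state $p$ with memory $k$ it plays $\pi(p,k)$. If the next state is $q$, it draws the next memory from the distribution $\nu(p,k,q)$. A *policy* $\sigma$ is a controller with an initial distribution on $K$. All randomized history-dependent policies are of this form, because the memory can hold the history and the next action.

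At each step nature sees the history, including the memory, and chooses a distribution in $P(p,\alpha)$, as in the nondeterministic semantics of [15]. Let $\underline U_\sigma(p)$ and $\overline U_\sigma(p)$ be the infimum and supremum, over nature's strategies, of the probability of reaching $\mathcal T$ from $p$. For finite $K$, stationary strategies of nature attain both. The resulting interval is then the one that [2] assigns to a stationary policy of the BMDP on $\mathcal Q\times K$, with the memory update inserted as an exact transition. For $|K|=1$ it is the original definition.

The upper bounds of this note hold in a more general form, in which the supremum defining $\overline U_\sigma$ uses only distributions from given sets $H(p,\alpha)$.

**Assumption 1.** Each $H(p,\alpha)$ is a nonempty polytope contained in $P(p,\alpha)$.

The choice $H=P$ gives the intervals above. If every $H(p,\alpha)$ is a point, then $\overline U_\sigma$ is the performance in a nominal MDP.

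Let $v(p)=\sup_\sigma\underline U_\sigma(p)$. This is the value of a finite turn-based stochastic game in which nature picks vertices of the polytopes. Such games have optimal deterministic stationary strategies [16]. Hence one stationary policy $\pi^*$ guarantees $v$ from every state, and

$$v(p)=\max_{\alpha}\underline E_{p,\alpha}[v]\qquad(p\notin\mathcal T).\tag{1}$$

Beyond their being polytopes, the memory bound uses only the following property of the sets $P(p,\alpha)$. All proofs are given in Appendix A.

**Lemma 1.** *Let $\xi\in\mathbb R^{\mathcal Q}$, and let $y$ and $z$ be obtained by applying two nondecreasing functions to the entries of $\xi$. Then $\underline E[y+z]=\underline E[y]+\underline E[z]$.*

## 3. Promised lower bounds for BMDPs

Suppose that the agent is at $p\notin\mathcal T$ and has promised a success probability $l$. It passes the obligation on by promising $l+\xi_q$ at each successor $q$. Formally, for $l\in\mathbb R$, a *move* at $(p,l)$ is a triple $(\alpha,f,\xi)$ such that

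$$f\in H(p,\alpha),\qquad \underline E_{p,\alpha}[\xi]=0,\qquad l+\xi_q\le v(q)\ \text{ for all }q.\tag{2}$$

Every move has $l\le v(p)$ by (1), and $E_f[\xi]\ge0$ by Assumption 1. Functions that no move increases on average give bounds valid for all policies.

**Lemma 2.** *Let $\Psi_p:[0,v(p)]\to[0,\infty)$, $p\in\mathcal Q$, be concave, with $\Psi_p\ge1$ for $p\in\mathcal T$. Suppose that*

$$E_f[\Psi_q(l+\xi_q)]\le\Psi_p(l)\tag{3}$$

*for every move at $(p,l)$ with $l+\xi_q\ge0$ for all $q$. Then $\overline U_\sigma(p)\le\Psi_p(\underline U_\sigma(p))$ for every policy $\sigma$ and state $p$.*

We next restrict the promises to a grid. Let $1/h$ be a positive integer, let $\Gamma_p=h\mathbb Z\cap[0,v(p)]$, and let $v_h(p)=\max\Gamma_p$. Denote the mean of a distribution $\mu$ by $\bar\mu$.

The *grid MDP* has states $(p,l)$ with $l\in\Gamma_p$, and those with $p\in\mathcal T$ are its destinations. At any other state one may quit, which leads to a losing sink. Alternatively, one may choose $\alpha$, $f\in H(p,\alpha)$, and distributions $\mu_q$ on $\Gamma_q$ such that

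$$\underline E_{p,\alpha}\big[(\bar\mu_q)_q\big]\ge l.\tag{4}$$

The next state is then $(q,k)$ with probability $f_q\mu_q(k)$. This law is bilinear in $f$ and $\mu$, which range over polytopes, so their vertices suffice as actions. The grid MDP therefore has an optimal deterministic stationary policy [17].

Let $G^0_p(l)$ be its maximal reachability probability. For real $l\le v_h(p)$, define

$$G_p(l)=\max\Big\{\sum_k\mu(k)G^0_p(k):\ \mu\text{ a distribution on }\Gamma_p,\ \bar\mu\ge l\Big\}.\tag{5}$$

The function $G_p$ takes values in $[0,1]$ and is concave and nonincreasing. It is affine between consecutive multiples of $h$ and constant on $(-\infty,0]$. For $p\in\mathcal T$ it equals $1$.

**Lemma 3.** *For every $\zeta>0$ there is a controller with $1/h+2$ memory states such that, for all $p$ and $l\le v_h(p)$, some initial distribution yields a policy $\sigma$ with $\underline U_\sigma(p)\ge l$ and $\overline U_\sigma(p)\ge G_p(l)-\zeta$.*

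## 4. Memory for the interval reachability problem

To show that the grid loses little, we modify $G$ slightly until Lemma 2 applies. Inequality (3) has to hold exactly, because any error could be repeated arbitrarily often.

The first modification is a smoothing. Let $\lambda\le1$ be a positive multiple of $h$, and put $\kappa=h/(2\lambda^2)$.

**Lemma 4.** *There are concave nonincreasing functions $W_p:\mathbb R\to\mathbb R$ such that*

(a) *$-1/\lambda\le W_p\le1$ on $(-\infty,1]$, and $W_p=1$ for $p\in\mathcal T$;*

(b) *$0\le W_p(l)\le G_p(l-2\lambda-2h)$ for $l\le v(p)$;*

(c) *$E_f[W_q(l+\xi_q)]\le W_p(l)+\kappa E_f[|\xi|]$ for every move at $(p,l)$.*

The error in (c) is of first order in $\xi$. A promise confined to $[0,1]$ has bounded total drift and quadratic variation, but its total variation may be arbitrarily large. The difficulty therefore lies in long sequences of small moves. We first create a margin that will pay for suppressing them.

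**Lemma 5.** *For $0<c\le1/n$, let*

$$Z_p=W_p+c\sum_{u\in\mathcal Q}\big(\min\{W_p,W_u\}+1/\lambda\big).$$

*Then $Z_p$ is concave and nonincreasing, and $W_p\le Z_p\le W_p+2cn/\lambda$ on $(-\infty,1]$. Every move at $(p,l)$ satisfies*

$$E_f\Big[\Big(Z_q+\frac c4|Z_q-Z_p|\Big)(l+\xi_q)\Big]\le Z_p(l)+2\kappa E_f[|\xi|].\tag{6}$$

For a move $(\alpha,f,\xi)$ and a threshold $b\ge0$, define the *flattened* increment

$$\xi^b=z-\underline E[z],\qquad\text{where } z_q=\operatorname{sign}(\xi_q)\max\{|\xi_q|-b,0\}.\tag{7}$$

Thus $\xi^0=\xi$ and $\underline E[\xi^b]=0$, and all successors with $|\xi_q|\le b$ receive the same promise. The next lemma is where the interval structure is used.

**Lemma 6.** *For every move,*

(a) *$|\xi^b_q-\xi^{b'}_q|\le2|b-b'|$ for all $q$ and $b,b'\ge0$;*

(b) *$E_f[Z(\xi_q)]\le E_f[Z(\xi^b_q)]$ for every concave nonincreasing $Z:\mathbb R\to\mathbb R$;*

(c) *$E_f[|\xi^b|]\le E_f[\xi^2]/(2b)+E_f[\xi]$ for $b>0$.*

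Part (c) replaces total variation by quadratic variation and drift. Flattening also displaces the new promises, and we absorb this displacement in a random shift. Let $X>0$ have density $\rho(x)=\min\{x/\lambda^2,\lambda^2/x^3\}$, so that

$$\mathbb E[X]=\frac{4\lambda}3,\qquad \mathbb E[1/X]=\frac4{3\lambda}.\tag{8}$$

**Lemma 7.** *With $a=c/64$, the functions*

$$\Psi_p(l)=\mathbb E[Z_p(l-X)]+\frac{2\kappa}{a\lambda}(2-l-l^2)$$

*satisfy the hypotheses of Lemma 2.*

Choosing the constants gives the main result.

**Theorem 8.** *Suppose Assumption 1 holds, and let $\varepsilon,\eta\in(0,1]$. Every BMDP with $n$ states has a controller with $O(n\varepsilon^{-2}\eta^{-4})$ memory states and the following property. For every policy $\sigma$ and state $p$, some initial distribution turns the controller into a policy $\sigma'$ with*

$$\underline U_{\sigma'}(p)\ge\underline U_\sigma(p)-\eta,\qquad \overline U_{\sigma'}(p)\ge\overline U_\sigma(p)-\varepsilon.$$

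*The implied constant is absolute.*

The theorem makes no assumption about termination or end components, and intervals may contain zero. With $\eta=\varepsilon$, one controller is $\varepsilon$-optimal for every Hurwicz criterion, and only its initialization changes with the weights.

The bound also holds, uniformly in the discount factor $\gamma$, for normalized discounted rewards $R(p)\in[0,1]$. To see this, multiply all intervals by $\gamma$. Then add exact transitions to a destination and to a sink, with probabilities $(1-\gamma)R(p)$ and $(1-\gamma)(1-R(p))$.

The following theorem, in which $H=P$, shows that neither the loss $\eta$ nor the interval structure can be dropped.

**Theorem 9.** *Let $0<\delta\le1/10$.*

(a) *There are a BMDP with eight states, a state $p_0$, and a policy $\sigma$ with $\underline U_\sigma(p_0)=v(p_0)$, such that every policy $\sigma'$ with*

$$\underline U_{\sigma'}(p_0)\ge\underline U_\sigma(p_0)-\frac{\delta}{1600},\qquad \overline U_{\sigma'}(p_0)\ge\overline U_\sigma(p_0)-\frac1{10}$$

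*has at least $1/(5\delta)$ memory states.*

(b) *If the set of distributions at one state may be an arbitrary line segment, the same holds with $1/3200$ in place of $\delta/1600$.*

By (a), $\Omega(1/\eta)$ memory states can be necessary for $n=8$ and $\varepsilon=1/10$. For $\delta=2^{-j}$ the model has $O(j)$ bits. Hence a worst-case optimal policy whose upper end is within $1/10$ of the pessimistic optimum over all policies can need exponentially many memory states. By (b), correlated probabilities force unbounded memory even when $n$, $\varepsilon$ and $\eta$ are all fixed.

## 5. Computational complexity

Value iteration for reachability can converge exponentially slowly [18], so we solve the grid MDP by linear programming. We take $v$ and $\pi^*$ as given. Intervals $[0,1]$ let nature choose a successor freely, so approximating the achievable intervals already includes approximating the value of a simple stochastic game [16].

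**Theorem 10.** *Suppose Assumption 1 holds. Given a rational BMDP, $v$, $\pi^*$, and rational vertex lists for the sets $H(p,\alpha)$, the controller of Theorem 8 and the functions $G_p$ can be computed in time polynomial in the input length, $1/\varepsilon$ and $1/\eta$.*

To match the policies with lower end $l$, one initializes the controller with a maximizer in (5) for $G_p(l-\eta)$.

In the nominal case each vertex list has one entry. For $H=P$, a vertex has at most one coordinate strictly between its bounds. A row with $d$ nondegenerate intervals therefore has at most $(d+1)2^d$ vertices, which is polynomial when $d$ is logarithmic in the size of the model. In both cases, one worst-case solution and polynomial further work approximate the entire trade-off.

## 6. Conclusions

Memory improves the reachability intervals of a BMDP, but the amount needed for a given accuracy does not depend on how long the system runs. This rests on the fact that the worst distribution within intervals depends only on the order of the successors, and it fails for general polytopes.

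The exponent of $1/\eta$ lies between one and four, and we do not know whether the factor $n$ is necessary. We have not obtained a polynomial algorithm for $H=P$ with unrestricted branching. Theorem 8 also does not address the variant in which nature must use one MDP on $\mathcal Q$ regardless of the controller's memory.

## Appendix A. Proofs

**Proof of Lemma 1.** Order the states by increasing $\xi_q$. Give each state its lower bound, and distribute the remaining mass in this order, up to the upper bounds. The resulting $f^*$ gives each initial segment $S$ the mass

$$\min\Big\{\sum_{q\in S}\overline F_{p,q}(\alpha),\ 1-\sum_{q\notin S}\underline F_{p,q}(\alpha)\Big\},$$

which is the largest possible. By summation by parts, $f^*$ minimizes $E_f[w]$ for every $w$ that is nondecreasing in this order. The vectors $y$, $z$ and $y+z$ all have this property. □

**Proof of Lemma 2.** Let $L(p,k)\in[0,v(p)]$ be the worst-case success probability of the controller from state $p$ and memory $k$. For $p\notin\mathcal T$, put

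$$\alpha=\pi(p,k),\qquad l=L(p,k),\qquad l'_q=\sum_{k'}\nu(p,k,q)(k')\,L(q,k').$$

Nature sees $(q,k')$ before its next choice, so $l=\underline E_{p,\alpha}[l']$. Hence $(\alpha,f,l'-l)$ is a move for each $f\in H(p,\alpha)$. Jensen's inequality and (3) give

$$E_f\Big[\sum_{k'}\nu(p,k,q)(k')\,\Psi_q(L(q,k'))\Big]\le E_f[\Psi_q(l'_q)]\le\Psi_p(l).$$

Thus, whenever nature chooses from $H$, the process $\Psi_{p_t}(L(p_t,k_t))$ stopped at $\mathcal T$ is a nonnegative supermartingale. It is at least $1$ on $\mathcal T$, so its initial value bounds the success probability. Finally, $\underline U_\sigma(p)$ is the mean of $L(p,k)$ under the initial distribution, and one more application of Jensen's inequality gives the claim. □

**Proof of Lemma 3.** Fix an optimal deterministic stationary policy of the grid MDP and a number $\omega\in(0,1)$. The memory set is $\{0,h,\dots,1\}\cup\{*\}$. Call $(p,k)$ *active* if $p\notin\mathcal T$, $k\in\Gamma_p$, and the grid policy chooses a triple $(\alpha,f,\mu)$ there.

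At an active pair the controller plays $\alpha$. On arrival at $q$, it sets the memory to $*$ with probability $\omega$, and otherwise draws it from $\mu_q$. At every other pair it plays $\pi^*(p)$ and sets the memory to $*$.

Label each active pair $(p,k)$ by $k$, and each inactive pair by $v(p)$. After a step from an active pair to $q$, the expected label is at least $\bar\mu_q$. By (4), under any strategy of nature, the label is a bounded submartingale until the first inactive pair. That pair is reached almost surely because $\omega>0$, and from there $\pi^*$ succeeds with probability at least its label. Hence the worst-case success probability from $(p,k)$ is at least $k$ for all $k\in\Gamma_p$.

Now let nature choose the prescribed $f$ at every active pair. If the grid policy first reaches a destination at step $j$ with probability $u_j$, the controller succeeds with probability at least $\sum_j(1-\omega)^ju_j$. This tends to $G^0_p(k)$ as $\omega\to0$. Choose $\omega$ so that the loss is at most $\zeta$ for each of the finitely many pairs, and initialize with a maximizer in (5). □

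**Proof of Lemma 4.** We first show that

$$G_p(r)\ge E_f[G_q(m_q)]\tag{A.1}$$

whenever $p\notin\mathcal T$, $r\in h\mathbb Z$, $r\le v(p)$, $f\in H(p,\alpha)$, $m\le v_h$ and $\underline E_{p,\alpha}[m]\ge r$. For $r\ge0$, take $\mu_q$ attaining $G_q(m_q)$ in (5). Then (4) holds, so $G_p(r)\ge G^0_p(r)\ge E_f[G_q(m_q)]$. For $r<0$, the case $r=0$, $m=0$ gives

$$G_p(r)=G_p(0)\ge E_f[G_q(0)]\ge E_f[G_q(m_q)].$$

Let $g_p(l)=G_p(h\lfloor l/h\rfloor)$ for $l\le v(p)$. For $l\le v(p)+h$, define

$$W_p(l)=\frac1{\lambda^2}\int_0^\lambda\!\!\int_0^\lambda g_p(l-h-s-t)\,ds\,dt.$$

Since $g_p$ is nonincreasing with values in $[0,1]$, the derivative $W_p'$ is Lipschitz and lies in $[-1/\lambda,0]$. Almost everywhere,

$$W_p''(l)=\lambda^{-2}\big(g_p(l-h)-2g_p(l-h-\lambda)+g_p(l-h-2\lambda)\big)\in[-\lambda^{-2},0].\tag{A.2}$$

The upper bound holds because $G_p$ is concave and $\lambda\in h\mathbb Z$. Extend $W_p$ to the right along its tangent at $v(p)+h$. Parts (a) and (b) follow from the definition and the bound on $W_p'$.

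For (c), round $\xi_q$ at random to an adjacent multiple $J_q$ of $h$, with $\mathbb E[J_q]=\xi_q$. Then $J_q\le\xi_q+h$ and $\operatorname{Var}J_q\le h|\xi_q|$. For $y\ge h$, apply (A.1) with $r=h\lfloor(l-y)/h\rfloor$ and $m_q=r+\xi_q\le v(q)-h\le v_h(q)$. Since $G_q$ is affine between grid points,

$$g_p(l-y)\ge E_f\big[\mathbb E\,G_q(r+J_q)\big]=E_f\big[\mathbb E\,g_q(l-y+J_q)\big].$$

Averaging over $y=h+s+t$ gives $W_p(l)\ge E_f[\mathbb E\,W_q(l+J_q)]$. By (A.2) and Taylor's formula,

$$\mathbb E\,W_q(l+J_q)\ge W_q(l+\xi_q)-\frac{\operatorname{Var}J_q}{2\lambda^2}\ge W_q(l+\xi_q)-\kappa|\xi_q|.\qquad\square$$

**Proof of Lemma 5.** Minima and sums preserve concavity and monotonicity, and the bounds on $Z_p$ follow from Lemma 4(a).

Fix a move and put $e=\kappa E_f[|\xi|]$. Below, functions inside $E_f$ are evaluated at $l+\xi_q$. Lemma 4(c) says that $E_f[W_q]\le W_p(l)+e$. For each fixed $u$, Jensen's inequality and $E_f[\xi]\ge0$ give $E_f[W_u]\le W_u(l)$. Therefore

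$$E_f[\min\{W_q,W_u\}]\le\min\{W_p(l),W_u(l)\}+e.$$

For $u=p$, the identity $\min\{x,y\}=(x+y-|x-y|)/2$ gives the stronger bound

$$E_f[\min\{W_q,W_p\}]\le W_p(l)+e-\tfrac12E_f[|W_q-W_p|].$$

Summing, we obtain

$$E_f[Z_q]\le Z_p(l)+(1+cn)e-\tfrac c2E_f[|W_q-W_p|].$$

Since $|Z_q-Z_p|\le(1+cn)|W_q-W_p|$ and $1+cn\le2$, inequality (6) follows. □

**Proof of Lemma 6.** The vector $z$ in (7) is $1$-Lipschitz in $b$ for the maximum norm, and $\underline E$ is $1$-Lipschitz for that norm. This proves (a).

Let $y=\xi-z$, which is $\xi$ clipped to $[-b,b]$. Both $y_q$ and $z_q$ are nondecreasing functions of $\xi_q$. Lemma 1 gives $\underline E[y]+\underline E[z]=\underline E[\xi]=0$. As $f\in P(p,\alpha)$, it follows that

$$\xi-\xi^b=y-\underline E[y],\qquad E_f[\xi-\xi^b]\ge0.\tag{A.3}$$

Let $Z'\le0$ be the right derivative of $Z$. As functions of $\xi_q$, the quantity $Z'(\xi^b_q)$ is nonincreasing and $\xi_q-\xi^b_q$ is nondecreasing. Their covariance under $f$ is therefore nonpositive. By concavity and (A.3),

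$$E_f[Z(\xi_q)-Z(\xi^b_q)]\le E_f[Z'(\xi^b_q)(\xi_q-\xi^b_q)]\le E_f[Z'(\xi^b_q)]\,E_f[\xi-\xi^b]\le0,$$

which is (b).

Again by (A.3), $0\le E_f[z]-\underline E[z]=E_f[\xi^b]\le E_f[\xi]$. Hence $|\underline E[z]|\le E_f[|z|]+E_f[\xi]$, and so $E_f[|\xi^b|]\le2E_f[|z|]+E_f[\xi]$. Part (c) follows from $|z_q|\le\xi_q^2/(4b)$. □

**Proof of Lemma 7.** The functions $Z_p$ are bounded on $(-\infty,1]$, so $\Psi_p$ is finite on $[0,v(p)]$. Concavity, nonnegativity and the condition on $\mathcal T$ follow from Lemmas 4 and 5. It remains to prove (3).

Fix a move at $(p,l)$ with all $l+\xi_q\ge0$, so that $l\ge0$. At shift $x$ we flatten with threshold $ax$. Define

$$\varphi_q(x)=x+\xi_q-\xi_q^{ax}\qquad(x\ge0).$$

We have $\varphi_q(0)=0$. By Lemma 6(a), $\varphi_q$ is a bi-Lipschitz increasing bijection of $[0,\infty)$, and both $\varphi_q(x)/x$ and, almost everywhere, $\varphi_q'(x)$ lie in $[1-2a,1+2a]$. In particular,

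$$l-x+\xi_q^{ax}=l+\xi_q-\varphi_q(x)\le v(q),$$

so $(\alpha,f,\xi^{ax})$ is a move at $(p,l-x)$.

As a function of $\log x$, $\log\rho(x)$ is $3$-Lipschitz. The ratio $w(x)=\rho(\varphi_q(x))\varphi_q'(x)/\rho(x)$ therefore lies between $(1-2a)^4$ and $(1-2a)^{-4}$. Since $a\le1/64$, this gives $|w-1|\le16a$. For bounded measurable $D$, a change of variables yields

$$\mathbb E[D(X)]=\mathbb E[w(X)D(\varphi_q(X))]\le\mathbb E\big[(D+16a|D|)(\varphi_q(X))\big].$$

Take $D(x)=(Z_q-Z_p)(l+\xi_q-x)$ and recall that $16a=c/4$. Then

$$\mathbb E\big[(Z_q-Z_p)(l-X+\xi_q)\big]\le\mathbb E\Big[\Big(Z_q-Z_p+\frac c4|Z_q-Z_p|\Big)(l-X+\xi_q^{aX})\Big].\tag{A.4}$$

For every $x$, Lemma 6(b) gives

$$E_f[Z_p(l-x+\xi_q)]\le E_f[Z_p(l-x+\xi_q^{ax})].\tag{A.5}$$

Average (A.4) over $f$, average (A.5) over $X$, and add them. Then apply (6) to the flattened moves, followed by Lemma 6(c) and (8):

$$\begin{aligned}
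E_f\big[\mathbb E\,Z_q(l+\xi_q-X)\big]&\le\mathbb E\,E_f\Big[\Big(Z_q+\frac c4|Z_q-Z_p|\Big)(l-X+\xi_q^{aX})\Big]\\
&\le\mathbb E[Z_p(l-X)]+2\kappa\,\mathbb E\,E_f[|\xi^{aX}|]\\
&\le\mathbb E[Z_p(l-X)]+\frac{2\kappa}{a\lambda}\big(E_f[\xi^2]+E_f[\xi]\big).
\end{aligned}$$

Finally, $\psi(l)=2-l-l^2$ satisfies

$$\psi(l)-E_f[\psi(l+\xi_q)]=E_f[\xi^2]+(1+2l)E_f[\xi]\ge E_f[\xi^2]+E_f[\xi].$$

The last two displays give (3). □

**Proof of Theorem 8.** After decreasing $\varepsilon$ and $\eta$ by factors of at most two, we may assume that their reciprocals are integers. Set

$$\lambda=\frac\eta4,\qquad c=\frac{\varepsilon\lambda}{6n},\qquad h=\frac{\varepsilon^2\lambda^4}{2304\,n}.$$

Then $1/h$ and $\lambda/h$ are integers, and $2cn/\lambda=4\kappa/(a\lambda)=\varepsilon/3$.

Let $l=\underline U_\sigma(p)$. By Lemmas 2, 7 and 5, Jensen's inequality, and Lemma 4(b),

$$\overline U_\sigma(p)\le\Psi_p(l)\le\mathbb E[W_p(l-X)]+\frac{2\varepsilon}3\le W_p\Big(l-\frac{4\lambda}3\Big)+\frac{2\varepsilon}3\le G_p(l-\eta)+\frac{2\varepsilon}3.$$

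The last step uses $4\lambda/3+2\lambda+2h\le\eta$. Since $l-\eta\le v_h(p)$, Lemma 3 with $\zeta=\varepsilon/3$ provides $\sigma'$. Its controller has $1/h+2$ memory states and does not depend on $\sigma$ or $p$. □

**Proof of Theorem 9.** Put $\chi=\delta$ in case (a) and $\chi=1/2$ in case (b), so that the permitted loss at the lower end is $\chi/1600$. Let

$$\tau=\frac{\delta^2}{3200},\qquad \ell=\frac{1-\chi}2-\frac{\chi}{1600}.$$

*The models.* The states are $p_0,e,s,s_+,s_-,d$ and two absorbing states, goal and fail, with $\mathcal T=\{\text{goal}\}$. From $p_0$, the transitions to $e$ and $s$ both have interval $[0,1]$. From $e$ and $d$ the process moves to goal or fail. At $e$, goal has probability $\ell$. The only decision is at $d$, where the action *safe* gives goal probability $1/2$ and the action *gamble* gives it the interval $[1/2-\chi/16,1]$.

At $s$, nature's choice is described by a parameter $\theta\in[-1,1]$.

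- In case (a), $s$ moves to $s_\pm$ with probability $1/2\pm\delta\theta$. This is an interval constraint. Each of $s_\pm$ moves to $d$ with probability $\tau$ and to $s$ with probability $1-2\tau$. The remaining probability $\tau$ leads from $s_+$ to goal and from $s_-$ to fail.
- In case (b), $s$ moves to goal with probability $\tau(1+\theta)/2$, to fail with probability $\tau(1-\theta)/2$, and to $s_\pm$ with probability $(1-\tau)(1/2\pm\delta\theta)$. Each of $s_\pm$ moves to $d$ with probability $\tau/(1-\tau)$, and otherwise to $s$.

In both cases, a round starting at $s$ has the following outcomes.

| Outcome | goal | fail | $d$ via $s_\pm$ | $s$ via $s_\pm$ |
|---|---|---|---|---|
| Probability | $\tau(\frac12+\chi\theta)$ | $\tau(\frac12-\chi\theta)$ | $\tau(\frac12\pm\delta\theta)$ | $(1-2\tau)(\frac12\pm\delta\theta)$ |

Starting from $s$, the number $N$ of rounds is geometric with mean $1/(2\tau)$. The state $d$ is reached with probability $1/2$, independently of $N$. Let $B=\sum_{i\le N}(1+\theta_i)$, so that $0\le\tau\mathbb E[B]\le1$, and let $\beta$ be the probability that *gamble* is played. Summing over rounds shows that the success probability from $s$ is

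$$\frac{1-\chi}2+\chi\tau\,\mathbb E[B]+\Delta,\qquad -\frac{\chi\beta}{16}\le\Delta\le\frac\beta2.\tag{A.6}$$

Nature can attain either bound on $\Delta$ by its choice at $d$.

*The policy $\sigma$.* Give the score $\delta\pm1/2$ to a round that ends at $s$ or $d$ via $s_\pm$, and the score $0$ to any other round. The score has conditional mean $(1-\tau)\delta(1+\theta)$ and conditional variance at most $1/4$. The total score is therefore $S=(1-\tau)\delta B+M$, where the martingale term satisfies $\mathbb E[M^2]\le1/(8\tau)$.

Let $\sigma$ gamble exactly when $S\ge t$, where $t=\delta/(8\tau)$. Under every strategy of nature, Chebyshev's inequality gives

$$\Pr(|M|\ge t/2)\le32\tau/\delta^2=1/100.$$

Markov's inequality then gives

$$\beta\le1/100+\Pr(\delta B\ge t/2)\le1/100+16\tau\mathbb E[B].$$

By (A.6), $\sigma$ succeeds from $s$ with probability at least $\ell$. Since nature can move to $e$, we have $\underline U_\sigma(p_0)=v(p_0)=\ell$.

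If $\theta\equiv1$, then $B=2N$. The policy then gambles whenever $d$ is reached, $N\ge1/(8\tau)$ and $|M|<t/2$. Bernoulli's inequality gives $\Pr(N\ge1/(8\tau))\ge3/4$, so $\beta\ge3/8-1/100>0.36$. Hence

$$\overline U_\sigma(p_0)\ge\frac{1+\chi}2+0.18.\tag{A.7}$$

*The memory bound.* Let $\sigma'$ satisfy the two inequalities of the theorem and have $m$ memory states. Let $\beta^-$ be its gambling probability when nature moves to $s$ and plays $\theta\equiv-1$. The inequality for the lower end and (A.6) give $\beta^-\le0.02$.

From $s$, nature can achieve at least $1/2>\ell$ whatever the memory is, so in the best case it moves to $s$. Let $\beta^+$ be the largest gambling probability that it can then induce. By (A.6), $\overline U_{\sigma'}(p_0)\le(1+\chi)/2+\beta^+/2$. With (A.7), this gives $\beta^+\ge0.16$.

Since $\beta^+$ is a maximal reachability probability in a finite MDP, it is attained with $\theta$ depending only on the memory at $s$. Observe the memory at successive visits to $s$, under this strategy and under $\theta\equiv-1$. We obtain two Markov chains with the same initial distribution. Each has $m$ transient states and two absorbing outcomes, "gambled" and "ended otherwise". In the table, goal and fail together have probability $\tau$ for every $\theta$. Corresponding transition probabilities of the two chains are thus within a factor $R=(1+2\delta)/(1-2\delta)$ of each other.

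By the Markov chain forest formula [19, Ch. 6, Lemma 3.3], an absorption probability is a ratio of two sums of products of $m$ transition probabilities, one leaving each transient state. The index sets of these sums do not depend on the probabilities. Hence $\beta^+\le R^{2m}\beta^-$, and $R^{2m}\ge8$. Since $\ln R\le4\delta/(1-2\delta)\le5\delta$, we conclude that $m\ge\ln8/(10\delta)>1/(5\delta)$. □

**Proof of Theorem 10.** The grid MDP has $O(n/h)$ states. Its value $G^0$ is the unique minimizer of $\sum x(p,l)$ subject to $0\le x\le1$, $x=1$ on the destinations, and

$$x(p,l)\ge\sum_{q,k}f_q\mu_q(k)\,x(q,k)\quad\text{for all actions }(\alpha,f,\mu)\text{ at }(p,l)\tag{A.8}$$

(see [17]). By linear programming duality, (4) holds exactly when there are $t\in\mathbb R$ and $y,z\ge0$ with

$$t+y_q-z_q=\bar\mu_q\ \text{ for all }q,\qquad t+\sum_q\big(\underline F_{p,q}(\alpha)y_q-\overline F_{p,q}(\alpha)z_q\big)\ge l.$$

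For each $p$, $l$, $\alpha$ and listed vertex $f$, a most violated constraint (A.8) is therefore found by a linear program of polynomial size. Its feasible region does not depend on $x$, so the constraints given by its basic solutions have polynomial length.

With such a separation procedure, the ellipsoid method finds in polynomial time both the optimum and polynomially many of the constraints that give the same optimal value [20, Ch. 6]. Keep only the corresponding actions, together with quitting. The values of this explicit MDP are at most $G^0$ and have the same sum, so they equal $G^0$. An optimal deterministic stationary policy for it can be computed in polynomial time. The functions $G_p$ are then obtained from planar convex hulls.

It remains to choose $\omega$ in the proof of Lemma 3, where the loss is at most $\omega\sum_jju_j$. Restricted to the states from which the computed policy can reach a destination, the sums $\sum_jju_j$ solve a nonsingular rational linear system of polynomial size. A suitable $\omega$ of polynomial length can thus be computed. □
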